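\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\var}{var}
\def\CE{\mathcal{CE}} \def\GCN{\mathcal{GCN}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bD{\mathbf{D}}
\def\bI{\mathbf{I}} \def\bK{\mathbf{K}} \def\bM{\mathbf{M}}
\def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}} \def\bV{\mathbf{V}}
\def\bX{\mathbf{X}} \def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}}
\def\bg{\mathbf{g}} \def\bt{\mathbf{t}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\bz{\mathbf{z}} \def\bO{\mathbf{0}}
\def\Lam{\boldsymbol{\Lambda}}
\def\Sig{\boldsymbol{\Sigma}}
\def\Omg{\boldsymbol{\Omega}}
\def\hM{\widehat{\mathbf{M}}} \def\hV{\widehat{\mathbf{V}}}
\def\dto{\overset{d}{\longrightarrow}}

\begin{document}
\title{Asymptotic distribution of robust complex covariance matrix
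estimates: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of robust adaptive processing is usually assessed through
the asymptotic distribution of the covariance matrix estimate. For complex
$M$-estimators and elliptical data, this distribution was derived by Mahot,
Pascal, Forster and Ovarlez \cite{mahot} from Tyler's theorem for real data.
This paper gives a short, self-contained proof of their result under the same
assumptions. An elementary matrix inequality traps the estimator between two
explicit matrices whose distance is an arbitrarily small multiple of
$N^{-1/2}$. Consistency and asymptotic normality follow together, and a single
moment identity gives the covariance. The proof uses neither the real case nor
any general theorem on $M$-estimation, and it needs no smoothness assumption on
the weight function. Huber's estimator is treated as an example.
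\end{abstract}

\section{Introduction}
Adaptive detectors, beamformers and direction finders are built on an estimate
of a complex covariance matrix. In impulsive noise, the Sample Covariance Matrix
(SCM) is commonly replaced by one of Maronna's $M$-estimators \cite{maronna}.
These are defined only implicitly, so their analysis relies on large-sample
results. For real elliptical data, such results are due to Maronna
\cite{maronna} and Tyler \cite{tyler82}. For complex data, the asymptotic
distribution is stated by Ollila, Tyler, Koivunen and Poor \cite{ollila12}, and
it is the main theorem of Mahot, Pascal, Forster and Ovarlez
\cite[Theorem IV.1]{mahot}.

The proof in \cite{mahot} embeds the problem in dimension $2m$ and introduces
two auxiliary real $M$-estimators. Taking consistency from the literature, it
compares the linearizations of the three estimators and then applies Tyler's
real theorem. M\'eriaux \emph{et al.} \cite{meriaux} follow the same route when
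the location is also estimated. Unitary invariance explains the form of the
covariance \cite{raninen}, but gives neither its coefficients nor the
convergence. For the convergence, one may instead invoke a general theorem on
estimating equations, such as \cite[Theorem 5.21]{vdv}. That theorem rests on
empirical process theory and still requires a separate proof of consistency.
A third route is geodesic convexity \cite{dumbgen,brunel}. In particular,
D\"umbgen, Pauly and Schweizer \cite{dumbgen} give a self-contained theory for
real data and smooth weights, by studying the convexity, coercivity and
second-order expansion of a criterion along matrix exponentials.

The purpose of this paper is to prove the theorem without any of these tools.
We solve the linearized equation, and shift its solution up and down by
$\varepsilon N^{-1/2}$ times the identity. The map defining the estimator moves
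the upper matrix down and the lower matrix up, and this forces every fixed point
to lie between them. No expansion is made at the estimator itself, so nothing
needs to be known about it beforehand. The only limit theorems needed for the
sample are the law of large numbers and the central limit theorem for bounded
i.i.d.\ variables.

The ingredients have a history. In dimension one, the use of monotonicity to
obtain asymptotic normality goes back to Huber \cite{huber}. Working around the
linearized solution in order to avoid a consistency proof is a known device for
convex criteria, see Hjort and Pollard \cite{hjort}. The comparison principle of
Section \ref{sec:order} is of a classical type for monotone maps on cones
\cite{kras,yates}. Its extreme-eigenvalue argument is the one used to study
uniqueness and fixed-point algorithms for $M$-estimators
\cite{maronna,kent,ollila14}, and similar arguments control the weights in large
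dimension \cite{couillet,romanov}. Our contribution is to apply this principle
at the scale $N^{-1/2}$, where it yields the limit distribution itself. We are
not aware of an earlier proof along these lines.

Section \ref{sec:back} sets out the model and Section \ref{sec:order} the
comparison principle. Section \ref{sec:main} states and proves the theorem,
followed by its consequence for scale-invariant functions. Examples are given in
Section \ref{sec:ex}, and Section \ref{sec:conc} concludes.

Bold lowercase and uppercase letters are vectors and matrices, $^T$ is the
transpose and $^H$ the conjugate transpose. We write $\bI$ for the $m\times m$
identity, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms.
For Hermitian matrices, $\bA\preceq\bB$ (resp.\ $\bA\prec\bB$) means that
$\bB-\bA$ is positive semidefinite (resp.\ definite). The operator $\vc$ stacks
columns, $\otimes$ is the Kronecker product, and the commutation matrix $\bK$ is
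defined by $\bK\vc(\bA)=\vc(\bA^T)$. Finally, $\dto$ is convergence in
distribution and $o_P(1)$ is a term tending to zero in probability.

\section{Background}\label{sec:back}
\subsection{Complex elliptical distributions}
A random vector $\bz\in\mathbb{C}^m$ has the distribution $\CE(\bO,\Lam,h)$,
with scatter matrix $\Lam\succ\bO$, if its density is
$\det(\Lam)^{-1}h(\bz^H\Lam^{-1}\bz)$. No moment is assumed to exist. Put
$\bt=\Lam^{-1/2}\bz$. In polar coordinates, $|\bt|^2$ has a density, and
$\bw=\bt/|\bt|$ is uniform on the unit sphere and independent of $|\bt|$.
For every matrix $\bA$,
\begin{equation}\label{eq:sphere}
E\big[(\bw^H\bA\bw)\,\bw\bw^H\big]=\frac{\bA+\tr(\bA)\bI}{m(m+1)}.
\end{equation}
Indeed, a standard circular Gaussian vector $\bg$ satisfies
$E[g_i\bar g_j\bar g_k g_l]=\delta_{ik}\delta_{jl}+\delta_{ij}\delta_{kl}$, so
that $E[(\bg^H\bA\bg)\bg\bg^H]=\bA+\tr(\bA)\bI$. It remains to divide by
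$E|\bg|^4=m(m+1)$. Taking $\bA=\bI$ gives $E[\bw\bw^H]=\bI/m$.

\subsection{Generalized complex normal distribution}
A centered complex vector $\bz$ is $\GCN(\bO,\Sig,\Omg)$ if its real and
imaginary parts are jointly Gaussian, with $E[\bz\bz^H]=\Sig$ and
$E[\bz\bz^T]=\Omg$.

\subsection{$M$-estimators of the scatter matrix}\label{sec:mest}
Given independent copies $\bz_1,\dots,\bz_N$ of $\bz\sim\CE(\bO,\Lam,h)$, an
$M$-estimator is a solution $\hM\succ\bO$ of
\begin{equation}\label{eq:def}
\hM=\frac1N\sum_{n=1}^N u\big(\bz_n^H\hM^{-1}\bz_n\big)\,\bz_n\bz_n^H .
\end{equation}
As in \cite{mahot}, the weight $u$ obeys Maronna's conditions:
\begin{itemize}
\item[-] $u:[0,\infty)\to[0,\infty)$ is continuous and non-increasing;
\item[-] $\psi(s)=s\,u(s)$ is non-decreasing, its supremum $K$ lies in
$(m,\infty)$, and $\psi$ increases strictly where $\psi<K$.
\end{itemize}
A further condition on the sample is imposed in \cite{mahot} to ensure that
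\eqref{eq:def} has exactly one solution. It will not be needed.

The function $c\mapsto E[\psi(c|\bt|^2)]$ is continuous, goes from $0$ to $K$,
and increases strictly while it is below $K$. Hence there is a unique $\sigma>0$
with $E[\psi(\sigma|\bt|^2)]=m$. From now on,
\begin{equation}\label{eq:M}
\bM=\sigma^{-1}\Lam,\qquad s=\sigma|\bt|^2,
\end{equation}
and
\begin{equation}\label{eq:a}
a_1=\frac{E[\psi^2(s)]}{m(m+1)},\qquad a_2=\frac{E[s\psi'(s)]}{m}.
\end{equation}
The derivative makes sense without any further assumption. A monotone function
is differentiable almost everywhere and $s$ has a density, so $u'(s)$ exists
almost surely. Moreover,
\begin{equation}\label{eq:der}
0\le s\psi'(s)=\psi(s)+s^2u'(s)\le\psi(s),
\end{equation}
whence $0\le a_2\le1$. The theorem of \cite{mahot} divides by $a_2$, and thus
presupposes $a_2>0$; we state this explicitly. Since $E[\psi(s)]<K$, it holds as
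soon as $\psi'>0$ almost everywhere on $\{\psi<K\}$.

\section{Order properties of $M$-estimators}\label{sec:order}
\subsection{A matrix inequality}
For $\bx\in\mathbb{C}^m$ and $\bV\succ\bO$, let
\[
f_{\bx}(\bV)=u(\bx^H\bV^{-1}\bx)\,\bx\bx^H .
\]
For $\bP,\bQ\succ\bO$ and $c\ge1$, one has
\begin{equation}\label{eq:key}
\bP\preceq c\,\bQ\quad\Longrightarrow\quad
f_{\bx}(\bP)\preceq c\,f_{\bx}(\bQ).
\end{equation}
To see this, take $\bx\ne\bO$ and $q=\bx^H\bQ^{-1}\bx$. Inversion reverses the
order, so $\bx^H\bP^{-1}\bx\ge q/c$. The monotonicity of $u$ and of $\psi$ then
gives
\[
u(\bx^H\bP^{-1}\bx)\le u(q/c)=\frac cq\,\psi(q/c)\le\frac cq\,\psi(q)=c\,u(q).
\]

\subsection{A comparison principle}
Let $F$ be an average of the maps $f_{\bx}$, either over a sample or over a
distribution. It inherits \eqref{eq:key}, and it is finite and continuous
because $\|f_{\bx}(\bV)\|\le K\|\bV\|$.

\begin{Lem}\label{lem:comp}
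Let $\bA,\bB\succ\bO$ satisfy $\bA\prec F(\bA)$ and $F(\bB)\prec\bB$. Then $F$
has a fixed point $\bV\succ\bO$, and every such fixed point satisfies
$\bA\prec\bV\prec\bB$.
\end{Lem}

\begin{IEEEproof}
Suppose that $\bP\preceq F(\bP)$ and $F(\bQ)\preceq\bQ$, at least one of these
being strict. Let $c$ be the smallest number such that $\bP\preceq c\,\bQ$.
If $c\ge1$, then \eqref{eq:key} gives
\[
\bP\preceq F(\bP)\preceq c\,F(\bQ)\preceq c\,\bQ
\]
with one strict inequality, which contradicts the minimality of $c$. Hence
$c<1$ and $\bP\prec\bQ$.

For a fixed point $\bV$, apply this to the pairs $(\bA,\bV)$ and $(\bV,\bB)$ to
get the bounds. The pair $(\bA,\bB)$ gives $\bA\prec\bB$. By \eqref{eq:key} with
$c=1$, the iterates $F^k(\bA)$ therefore increase and stay below $\bB$. Their
limit is a fixed point.
\end{IEEEproof}

In \cite{mahot}, $\bM$ is introduced as the fixed point of $F=E[f_{\bz}]$. This
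agrees with \eqref{eq:M}. Indeed, $F(c\bM)=m^{-1}E[\psi(s/c)]\,c\bM$. Thus $\bM$
is a fixed point, and by the lemma every fixed point lies between $c\bM$ and
$c'\bM$ for all $0<c<1<c'$.

\section{Main results}\label{sec:main}
\subsection{Asymptotic distribution of complex $M$-estimators}

\begin{Thm}[{\cite[Theorem IV.1]{mahot}}]\label{thm:main}
In the setting of Section \ref{sec:mest}, with $a_2>0$, equation \eqref{eq:def}
has a solution with probability tending to one. Any measurable choice $\hM$ of
solution satisfies
\begin{equation}\label{eq:clt}
\sqrt N\vc(\hM-\bM)\dto\GCN(\bO,\Sig,\Omg),
\end{equation}
where
\begin{equation}\label{eq:cov}
\begin{aligned}
\Sig&=\sigma_1\,\bM^T\otimes\bM+\sigma_2\vc(\bM)\vc(\bM)^H,\\
\Omg&=\sigma_1(\bM^T\otimes\bM)\bK+\sigma_2\vc(\bM)\vc(\bM)^T,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:sig}
\begin{aligned}
\sigma_1&=\frac{a_1(m+1)^2}{(a_2+m)^2},\\
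\sigma_2&=\frac1{a_2^2}\left[a_1-1
-\frac{a_1(a_2-1)\big(m+(m+2)a_2\big)}{(a_2+m)^2}\right].
\end{aligned}
\end{equation}
\end{Thm}

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Notations}
The vectors $\bx_n=\bM^{-1/2}\bz_n$ are independent copies of
$\bx=\sqrt s\,\bw$. Equation \eqref{eq:def} says that
$\hV=\bM^{-1/2}\hM\bM^{-1/2}$ is a fixed point of
\[
F_N=\frac1N\sum_{n=1}^N f_{\bx_n}.
\]
We work in the real vector space of Hermitian matrices. The matrix
$f_{\bx}(\bI)=\psi(s)\bw\bw^H$ is bounded and has mean $\bI$. By the central
limit theorem,
\begin{equation}\label{eq:Z}
\bZ_N=\sqrt N\big(F_N(\bI)-\bI\big)\dto\bZ,
\end{equation}
where $\bZ$ is a centered Gaussian Hermitian matrix with the same covariance as
$\psi(s)\bw\bw^H$.

Whenever $u'(s)$ exists, the chain rule shows that $f_{\bx}$ is differentiable
at $\bI$, with differential
\begin{equation}\label{eq:L}
L_{\bx}(\bD)=-s^2u'(s)\,(\bw^H\bD\bw)\,\bw\bw^H .
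\end{equation}
Let $L=E[L_{\bx}]$ and $J(\bD)=\bD-L(\bD)$. By \eqref{eq:der},
$E[-s^2u'(s)]=m(1-a_2)$, so \eqref{eq:sphere} gives
\[
J(\bD)=\bD-\frac{1-a_2}{m+1}\big(\bD+\tr(\bD)\bI\big).
\]
In other words, with $b=(m+a_2)/(m+1)$,
\begin{equation}\label{eq:J}
J(\bI)=a_2\bI,\qquad J(\bD)=b\,\bD\ \text{ if }\tr(\bD)=0 .
\end{equation}
Thus $J$ is invertible, and self-adjoint for the inner product $\tr(\bA\bB)$.

\subsubsection{An intermediate result}
\begin{Lem}\label{lem:exp}
Let $\bD_N$ be random Hermitian matrices that are bounded in probability and may
depend on the sample. Then $\bV_N=\bI+\bD_N/\sqrt N$ is positive definite with
probability tending to one, and
\[
\sqrt N\big(\bV_N-F_N(\bV_N)\big)=J(\bD_N)-\bZ_N+o_P(1).
\]
\end{Lem}

\begin{IEEEproof}
This follows from \eqref{eq:key} and dominated convergence; the details are in
the Appendix.
\end{IEEEproof}

\subsubsection{Bracketing the estimator}
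Let $\bY_N=J^{-1}(\bZ_N)$, which is bounded in probability by \eqref{eq:Z}.
Fix $\varepsilon>0$ and set
\[
\bV_N^{\pm}=\bI+\frac{\bY_N\pm\varepsilon\bI}{\sqrt N}.
\]
Lemma \ref{lem:exp} and $J(\bI)=a_2\bI$ give
\[
\sqrt N\big(\bV_N^\pm-F_N(\bV_N^\pm)\big)=\pm\,\varepsilon a_2\bI+o_P(1).
\]
Since $a_2>0$, with probability tending to one we have
\[
\bO\prec\bV_N^-\prec F_N(\bV_N^-)\quad\text{and}\quad
F_N(\bV_N^+)\prec\bV_N^+ .
\]
On this event, Lemma \ref{lem:comp} shows that $F_N$ has a fixed point, and that
every fixed point $\hV$ satisfies $\bV_N^-\prec\hV\prec\bV_N^+$, that is,
\[
\big\|\sqrt N(\hV-\bI)-\bY_N\big\|<\varepsilon .
\]
As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:lin}
\sqrt N(\hV-\bI)=\bY_N+o_P(1)\dto\bY=J^{-1}(\bZ).
\end{equation}
Hence $\sqrt N(\hM-\bM)$ converges in distribution to the centered Gaussian
Hermitian matrix $\bX=\bM^{1/2}\bY\bM^{1/2}$.

\subsubsection{End of the proof}
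It remains to compute the second moments of $\bX$. Let $\bA$ be Hermitian, with
trace $\tau$ and traceless part $\bA_0$, so that
$\tr(\bA^2)=\tr(\bA_0^2)+\tau^2/m$. The variance of $\tr(\bA\bZ)$ is that of
$\psi(s)\,\bw^H\bA\bw$. By \eqref{eq:sphere},
\begin{align*}
\var\tr(\bA\bZ)&=a_1\big(\tr(\bA^2)+\tau^2\big)-\tau^2\\
&=a_1\tr(\bA_0^2)+(a_1-1+a_1/m)\,\tau^2 .
\end{align*}
Now $\tr(\bA\bY)=\tr(J^{-1}(\bA)\bZ)$, and by \eqref{eq:J} the map $J^{-1}$
divides $\bA_0$ by $b$ and $\tau$ by $a_2$. Therefore
\begin{align*}
\var\tr(\bA\bY)
&=\frac{a_1}{b^2}\tr(\bA_0^2)+\frac{a_1-1+a_1/m}{a_2^2}\,\tau^2\\
&=\sigma_1\tr(\bA^2)+\sigma_2\tau^2,
\end{align*}
where
\[
\sigma_1=\frac{a_1}{b^2},\qquad
\sigma_2=\frac1{a_2^2}\left[a_1-1
+\frac{a_1}{m}\Big(1-\frac{a_2^2}{b^2}\Big)\right].
\]
These are the values \eqref{eq:sig}, since
\[
1-\frac{a_2^2}{b^2}=\frac{m(1-a_2)\big(m+(m+2)a_2\big)}{(m+a_2)^2}.
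\]

Replacing $\bA$ by $\bM^{1/2}\bA\bM^{1/2}$ and polarizing, we obtain
\begin{multline*}
E[\tr(\bA\bX)\tr(\bB\bX)]\\
=\sigma_1\tr(\bA\bM\bB\bM)+\sigma_2\tr(\bA\bM)\tr(\bB\bM)
\end{multline*}
for Hermitian $\bA$ and $\bB$. Both sides are complex bilinear, so the identity
holds for all complex $\bA$ and $\bB$. Equivalently,
\[
E[\bX\tr(\bX\bB)]=\sigma_1\bM\bB\bM+\sigma_2\bM\tr(\bM\bB).
\]
Apply $\vc$, using $\tr(\bX\bB)=\vc(\bX)^H\vc(\bB)$ and
$\vc(\bM\bB\bM)=(\bM^T\otimes\bM)\vc(\bB)$. This shows that
$E[\vc(\bX)\vc(\bX)^H]$ is the matrix $\Sig$ of \eqref{eq:cov}. Finally, every
Hermitian $\bD$ satisfies $\vc(\bD)^T=\vc(\bD)^H\bK$. Applied to $\bX$ and to
$\bM$, this gives $E[\vc(\bX)\vc(\bX)^T]=\Sig\bK=\Omg$.
\hfill$\blacksquare$

\subsection{Scale-invariant functions of the estimator}
For completeness we recall how the second result of \cite{mahot} follows. The
argument is the one given there and, for real data, in \cite{tyler83}.

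Let $H$ be a continuously differentiable map from positive-definite Hermitian
matrices to $\mathbb{C}^r$, with $H(\alpha\bV)=H(\bV)$ for all $\alpha>0$. Let
$H'$ be the complex $r\times m^2$ matrix for which the differential of $H$ at
$\bM$ is $\bD\mapsto H'\vc(\bD)$.

\begin{Thm}[{\cite[Theorem IV.2]{mahot}}]\label{thm:H}
Let $\hM$ be any sequence of positive-definite estimates satisfying
\eqref{eq:clt} and \eqref{eq:cov}, with real numbers $\nu_1,\nu_2$ in place of
$\sigma_1,\sigma_2$. Then
\[
\sqrt N\big(H(\hM)-H(\bM)\big)\dto\GCN(\bO,\Sig_H,\Omg_H),
\]
where
\begin{align*}
\Sig_H&=\nu_1H'(\bM^T\otimes\bM)(H')^H,\\
\Omg_H&=\nu_1H'(\bM^T\otimes\bM)\bK(H')^T .
\end{align*}
\end{Thm}

\begin{IEEEproof}
By the delta method, the limit is generalized complex normal with covariance
$H'\Sig(H')^H$ and pseudo-covariance $H'\Omg(H')^T$. Differentiating
$H(\alpha\bM)=H(\bM)$ at $\alpha=1$ gives $H'\vc(\bM)=\bO$, which removes the
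terms in $\nu_2$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
\subsection{Huber's $M$-estimator}
The simulations of \cite{mahot} use $\psi(s)=\min(s,k^2)/\beta$. This function
has a corner at $k^2$, which the above proof allows. For Gaussian data,
$|\bt|^2$ has a Gamma distribution with shape $m$ and unit scale. Let $G_p$ be
the probability that a Gamma variable with shape $p$ and unit scale is at most
$k^2$. The choice $\beta=G_{m+1}+k^2(1-G_m)/m$ makes $\sigma=1$, and
\eqref{eq:a} becomes
\[
a_1=\frac1{\beta^2}\left[G_{m+2}+\frac{k^4(1-G_m)}{m(m+1)}\right],
\qquad a_2=\frac{G_{m+1}}{\beta}.
\]
For $m=3$ and $G_m=0.75$, one finds $k^2\approx3.920$, $a_1\approx0.8776$ and
$a_2\approx0.6277$. Hence $\sigma_1\approx1.067$, the value reported in
\cite{mahot}.

\subsection{Real $M$-estimators}
For real data, \eqref{eq:sphere} is replaced by
\[
E\big[(\bw^T\bA\bw)\,\bw\bw^T\big]=\frac{2\bA+\tr(\bA)\bI}{m(m+2)}
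\]
for symmetric $\bA$. Both lemmas and the bracketing step are unchanged, and
\eqref{eq:J} holds with $b=(m+2a_2)/(m+2)$. With
$a_1=E[\psi^2(s)]/(m(m+2))$, the same computation gives
$\var\tr(\bA\bY)=2\sigma_1\tr(\bA^2)+\sigma_2\tau^2$, where
\[
\sigma_1=\frac{a_1}{b^2},\qquad
\sigma_2=\frac1{a_2^2}\left[a_1-1
+\frac{2a_1}{m}\Big(1-\frac{a_2^2}{b^2}\Big)\right].
\]
This is Tyler's theorem \cite{tyler82} for known location, the result from which
\cite{mahot} starts.

\section{Conclusion}\label{sec:conc}
We have derived the asymptotic distribution of complex $M$-estimators directly
from their fixed-point equation. Inequality \eqref{eq:key} both locates the
estimator and bounds the remainder of the first-order expansion. Identity
\eqref{eq:sphere} gives both the linearized map and the covariance. Existence
for large samples, consistency and the real theorem, on which the original proof
relies, all come out of the same argument.

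\appendix[Proof of Lemma \ref{lem:exp}]
Let $\bD$ be Hermitian with $d=\|\bD\|<1$. Then $\bI+\bD\preceq(1+d)\bI$ and
$\bI\preceq(1-d)^{-1}(\bI+\bD)$, so \eqref{eq:key} gives
\[
(1-d)f_{\bx}(\bI)\preceq f_{\bx}(\bI+\bD)\preceq(1+d)f_{\bx}(\bI).
\]
Hence $\|f_{\bx}(\bI+\bD)-f_{\bx}(\bI)\|\le Kd$. By \eqref{eq:der} and
\eqref{eq:L}, also $\|L_{\bx}(\bD)\|\le Kd$. For $N\ge2$, define
\[
\omega_N(\bx)=\sup_{0<\|\bD\|\le N^{-1/4}}
\frac{\|f_{\bx}(\bI+\bD)-f_{\bx}(\bI)-L_{\bx}(\bD)\|}{\|\bD\|}.
\]
This is measurable, since by continuity the supremum may be taken over a
countable set. It is at most $2K$, and it tends to zero almost surely because
$f_{\bx}$ is almost surely differentiable at $\bI$. By dominated convergence,
$E[\omega_N(\bx)]\to0$.

The event $\|\bD_N\|\le N^{1/4}$ has probability tending to one. On this event,
$\bV_N\succ\bO$ and
\begin{multline*}
\big\|\sqrt N\big(F_N(\bV_N)-F_N(\bI)\big)-L(\bD_N)\big\|\\
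\le\|\bD_N\|\left(\frac1N\sum_{n=1}^N\omega_N(\bx_n)
+\Big\|\frac1N\sum_{n=1}^N L_{\bx_n}-L\Big\|\right).
\end{multline*}
The first term in parentheses is $o_P(1)$ by Markov's inequality, and the second
by the law of large numbers. As $\bD_N$ is bounded in probability, the
right-hand side is $o_P(1)$. Consequently,
\begin{align*}
&\sqrt N\big(\bV_N-F_N(\bV_N)\big)\\
&\qquad=\bD_N-\bZ_N-\sqrt N\big(F_N(\bV_N)-F_N(\bI)\big)\\
&\qquad=J(\bD_N)-\bZ_N+o_P(1),
\end{align*}
which proves the lemma. \hfill$\blacksquare$

\end{document}
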